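# Weak lower semicontinuity versus the Palais–Smale condition for all linear perturbations

Claude

*Autonomous unpublished manuscript*

We say that a functional $f$ on a Banach space $X$ satisfies the stable Palais–Smale condition if $f-\ell$ satisfies the Palais–Smale condition for every $\ell\in X^*$. We prove that a lower semicontinuous functional which is bounded below and satisfies this condition, in terms of the strong slope, has weakly compact sublevel sets. Thus it is weakly lower semicontinuous as well as coercive. For locally Lipschitz functionals, with the condition expressed by the Clarke gradient, the lower bound can be replaced by the existence of one local minimum or of one non-contractible open sublevel set. Then $X$ must be reflexive, and $f$ is sequentially weakly lower semicontinuous provided it is bounded above on bounded sets. The first result is also given for set-valued mappings.

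**Key words:** Palais–Smale condition, coerciveness, weak lower semicontinuity, reflexivity, variational principle, set-valued mappings

**AMS Subject Classification:** 58E05, 49J45, 49J52, 46B10

## 1 Introduction

A functional which is bounded below and satisfies the Palais–Smale condition is coercive; see [4], [8] for the smooth case and [7], [14] for nonsmooth ones. This becomes an equivalence if Palais–Smale sequences are only required to have *bounded* subsequences. Corvellec [7] proved the equivalence for the strong slope. Kristály and Varga [12] proved it for Motreanu–Panagiotopoulos functionals and for set-valued mappings. So coerciveness is exactly the boundedness part of the Palais–Smale condition. We ask what the compactness part says about the functional.

Coerciveness is one of the two hypotheses of the direct method. The other is weak lower semicontinuity, for which the Palais–Smale condition is usually regarded as a substitute. We show that it *implies* weak lower semicontinuity in the usual variational settings, once it survives the addition of an arbitrary forcing term. Precisely, suppose that $f-\ell$ satisfies the Palais–Smale condition for every $\ell\in X^*$. We prove the following.

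* If $f$ is lower semicontinuous and bounded below, and the condition refers to the strong slope, then all sublevel sets of $f$ are weakly compact (Theorem 2.1).
* Let $f$ be locally Lipschitz, and let the condition refer to the Clarke gradient. Suppose that $f$ has a local minimum, or that some set $\{f<c\}$ is not contractible. Then $X$ is reflexive. If $f$ is also bounded above on bounded sets, it is sequentially weakly lower semicontinuous on all of $X$ (Theorem 3.1).

The second statement is the main result. Its geometric hypothesis holds in the mountain pass theorem, and in the saddle point theorem with a finite-dimensional linking set. Its compactness hypothesis holds when $f'$ is a proper map, and also for the usual subcritical Ambrosetti–Rabinowitz functionals. That hypothesis contains no sign condition, since it is unchanged when $f$ is replaced by $-f$. A single exceptional $\ell$ can destroy weak lower semicontinuity (Remark 2.1).

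The closest results known to us are the functional forms of James' theorem due to Saint Raymond [18]; see also [13], [17]. They say that if $f-\ell$ attains its infimum for every $\ell$, then the sublevel sets of $f$ are *relatively* weakly compact. This hypothesis does not imply weak lower semicontinuity, and ours does not imply that $f-\ell$ is bounded below. Theorem 3.1 has a finite-dimensional analogue in a theorem of Ball [2]: a $C^1$ function on $\mathbb R^n$ with locally injective gradient and one locally supporting hyperplane is strictly convex. Guerra and Tione [11] obtained related results for saddle points. In our setting compactness takes the place of injectivity, and weak lower semicontinuity that of convexity.

Section 2 treats functionals which are bounded below. There we apply Ekeland's principle in a space of perturbations, of the kind used in [9]. Section 3 removes the lower bound by a continuation argument, which uses Chang's pseudo-gradients [5] and an ordering in the manner of Brézis and Browder [3]. It also contains a converse and examples. Section 4 concerns set-valued mappings.

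In what follows $X\neq\{0\}$ is a real Banach space, and $\rightharpoonup$ denotes weak convergence.

## 2 Single-valued case: functionals bounded below

We use Ekeland's principle [10] in the following form. Let $g$ be proper, lower semicontinuous and bounded below on a complete metric space. Let $\varepsilon,\lambda>0$ and $g(u)\le\inf g+\varepsilon$. Then there is $v$ with
$$g(v)\le g(u),\qquad d(u,v)\le\lambda,\qquad g\ge g(v)-\tfrac{\varepsilon}{\lambda}\,d(\cdot,v).$$

**Definition 2.1** *Let $f:X\to(-\infty,+\infty]$ be proper and lower semicontinuous. Its strong slope at a point $u$ with $f(u)<\infty$ is*
$$|\nabla f|(u)=\limsup_{v\to u}\frac{(f(u)-f(v))^+}{\|u-v\|}.$$
*The function $f$ satisfies (PS) if every sequence $\{u_n\}$ with $\{f(u_n)\}$ bounded and $|\nabla f|(u_n)\to0$ has a convergent subsequence. It satisfies the stable Palais–Smale condition (s-PS) if $f-\ell$ satisfies (PS) for every $\ell\in X^*$.*

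We work below a given level, because Section 3 will need this form.

**Lemma 2.1** *Let $g:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and bounded below, and let $b\in(-\infty,+\infty]$. Suppose that, for every $\ell\in X^*$, each sequence $\{u_n\}$ such that*
$$\sup_n g(u_n)<b,\qquad \{\ell(u_n)\}\text{ is bounded},\qquad |\nabla(g-\ell)|(u_n)\to0$$
*has a convergent subsequence. Then $\{g\le c\}$ is weakly compact for every $c<b$.*

**Proof.** Fix $c<c'<b$ and put $A=\{g\le c\}$, which we may suppose nonempty.

*Step 1. The set $\{g\le c'\}$ is bounded.* This is the classical argument. Suppose $g(u_n)\le c'$ and $\|u_n\|\ge2n$. Ekeland's principle with $\lambda=n$ gives $v_n$ with
$$g(v_n)\le c',\qquad \|v_n\|\ge n,\qquad |\nabla g|(v_n)\le (c'-\inf g)/n .$$
This contradicts the hypothesis for $\ell=0$.

It remains to prove that $A$ is weak$^*$ closed in $X^{**}$. Suppose that $z\notin A$ belongs to its weak$^*$ closure. Since $A$ is norm closed in $X^{**}$, there is $d>0$ such that
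$$\|u-z\|>d\qquad\text{for all }u\in A. \tag{2.1}$$

*Step 2. Choice of a perturbation.* Consider the Banach space of bounded $C^1$ functions on $X$ with bounded derivative, with the norm $\|k\|_1=\sup|k|+\sup\|k'\|$. Let $\mathcal K$ consist of those $k\ge0$ in this space for which

* $k'(X)$ is relatively compact in $X^*$;
* for every $\eta>0$ there is a weak$^*$ neighbourhood $N$ of $z$ with $k<\eta$ on $N\cap X$.

Then $\mathcal K$ is a closed convex cone. The function $\Phi(k)=\inf_X(g+k)$ is $1$-Lipschitz on $\mathcal K$. Moreover $\Phi\le c$, because every such $N$ meets $A$. Choose $0<\varepsilon<(1+4/d)^{-1}$. Ekeland's principle for $-\Phi$ gives $k_0\in\mathcal K$ with
$$\Phi(k)\le\Phi(k_0)+\varepsilon\|k-k_0\|_1\qquad\text{for all }k\in\mathcal K. \tag{2.2}$$

*Step 3. Every minimizing sequence $\{u_n\}$ of $g+k_0$ has a convergent subsequence.* By Ekeland's principle there is a minimizing sequence $\{v_n\}$ with $\|v_n-u_n\|\to0$ and $|\nabla(g+k_0)|(v_n)\to0$. For large $n$ we have $g(v_n)\le c'$, so $\{v_n\}$ is bounded. Along a subsequence $k_0'(v_n)\to-\ell$ for some $\ell\in X^*$, and
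$$|\nabla(g-\ell)|(v_n)\le|\nabla(g+k_0)|(v_n)+\|k_0'(v_n)+\ell\|\to0 .$$
The hypothesis gives the claim.

It follows that the set $C$ of minimizers of $g+k_0$ is a nonempty compact subset of $A$, and that
$$\inf_{X\setminus U}(g+k_0)>\Phi(k_0)\qquad\text{for every open }U\supset C. \tag{2.3}$$

*Step 4. Raising the minimum.* By (2.1) and compactness there are $\ell_1,\dots,\ell_m\in X^*$ of norm one such that the map $T(u)=(\ell_i(u)-z(\ell_i))_{i\le m}$ satisfies $|T(u)|_\infty>d$ on $C$.

Mollify the function $\xi\mapsto\min\{1,\frac4d(|\xi|_\infty-\frac d2)^+\}$ at scale $d/4$. This gives a smooth $\theta:\mathbb R^m\to[0,1]$ which is $4/d$-Lipschitz for $|\cdot|_\infty$, vanishes for $|\xi|_\infty\le d/4$, and equals $1$ for $|\xi|_\infty\ge d$. Then $k=\theta\circ T$ belongs to $\mathcal K$, satisfies $\|k\|_1\le1+4/d$, and equals $1$ on a neighbourhood of $C$.

By (2.3), $\Phi(k_0+tk)\ge\Phi(k_0)+t$ for small $t>0$. Now (2.2) yields $1\le\varepsilon(1+4/d)$, a contradiction. $\square$

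**Theorem 2.1** *Let $f:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and bounded below. If $f$ satisfies (s-PS), then $\{f\le c\}$ is weakly compact for every $c\in\mathbb R$. In particular $f$ is coercive and weakly lower semicontinuous. If $f$ is bounded above on some ball, then $X$ is reflexive.*

**Proof.** Apply Lemma 2.1 with $b=+\infty$. Under the last assumption a closed ball lies in a weakly compact set. $\square$

The theorem covers the class of functionals of [15] studied in [12].

**Corollary 2.1** *Let $I=\phi+\psi$ be bounded below, where $\phi:X\to\mathbb R$ is locally Lipschitz and $\psi$ is proper, convex and lower semicontinuous. Suppose that $\{u_n\}$ has a convergent subsequence whenever, for some $\ell\in X^*$ and $\varepsilon_n\to0$, the sequence $\{(I-\ell)(u_n)\}$ is bounded and*
$$\phi^0(u_n;v-u_n)+\psi(v)-\psi(u_n)\ge\ell(v-u_n)-\varepsilon_n\|v-u_n\|\qquad\text{for all }v\in X,$$
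*where $\phi^0$ is the Clarke derivative. Then the sublevel sets of $I$ are weakly compact.*

**Proof.** Take difference quotients of $I-\ell$ along $u_n+t(v-u_n)$ and use the convexity of $\psi$, as in [12, Proposition 2.1]. This gives the displayed inequality with $\varepsilon_n=|\nabla(I-\ell)|(u_n)$. Hence $I$ satisfies (s-PS). $\square$

**Corollary 2.2** *Let $M$ be a closed embedded $C^1$ submanifold of a Hilbert space. If for every point $a$ the function $\|\cdot-a\|^2$ satisfies the Palais–Smale condition on $M$, then $M$ is weakly sequentially closed.*

**Proof.** Let $f=\|\cdot\|^2$ on $M$ and $f=+\infty$ elsewhere. At each point of $M$, the strong slope of $f-2\langle a,\cdot\rangle$ is at least the norm of the differential of $\|\cdot-a\|^2$ along $M$. So $f$ satisfies (s-PS), and the intersections of $M$ with closed balls about $0$ are weakly compact. $\square$

This applies to the closed embedded proper Fredholm submanifolds of Terng [19].

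We next show that, at points of differentiability, (s-PS) makes weak lower semicontinuity strict.

**Proposition 2.1** *Let $X$ be reflexive. Let $f:X\to\mathbb R$ be sequentially weakly lower semicontinuous, satisfy (s-PS), and be Fréchet differentiable at $u$. If $u_n\rightharpoonup u$ and $f(u_n)\to f(u)$, then $u_n\to u$.*

**Proof.** After a translation and the subtraction of an affine function, we have $u=0$, $f(0)=0$ and $f'(0)=0$. Let $R=1+\sup\|u_n\|$ and $\sigma\in(0,1)$. Choose $r\in(0,\sigma)$ with $f(v)\ge-\sigma\|v\|$ for $\|v\|\le r$, and put $\eta=\sigma r/8$.

For each seminorm $p=\max_{i\le m}|\ell_i|$ with $\|\ell_i\|\le1$, define
$$D_p=\{v:\|v\|\le R,\ p(v)\le r\},\qquad E_p=\{v\in D_p: f(v)+\sigma p(v)\le-\eta\}.$$
The sets $E_p$ are weakly compact by the Eberlein–Šmulian theorem. They form a downward directed family, whose intersection is empty by the choice of $r$. Hence some $E_p$ is empty.

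For this $p$ and all large $n$ we have $p(u_n)<r/2$ and $(f+\sigma p)(u_n)<\eta$. Apply Ekeland's principle to $f+\sigma p$ on $D_p$, with $\varepsilon=2\eta$ and $\lambda=r/4$. We obtain an interior point $v$ of $D_p$ with
$$\|v-u_n\|\le\sigma,\qquad |f(v)|\le2,\qquad|\nabla f|(v)\le2\sigma .$$
Letting $\sigma\to0$ and using (PS), we find a subsequence of $\{u_n\}$ which converges in norm, necessarily to $0$. The same argument applies to every subsequence of $\{u_n\}$. $\square$

**Remark 2.1** On an infinite-dimensional Hilbert space, $f(u)=(\|u\|^2-1)^2$ is not weakly lower semicontinuous. Yet $f-\ell$ satisfies (PS) for every $\ell\ne0$. Indeed, $f-\ell$ is coercive, and a bounded sequence with $4(\|u_n\|^2-1)u_n\to\ell\neq0$ has a convergent subsequence. So Theorem 2.1 allows no exceptional $\ell$. Note also that $f-\ell$ attains its infimum for all $\ell$.

## 3 Single-valued case: functionals without a lower bound

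For a locally Lipschitz $f:X\to\mathbb R$ we write $\partial f(u)$ for the Clarke gradient [6]. It is convex and weak$^*$ compact, its support function is $f^0(u;\cdot)$, and $f^0(\cdot\,;v)$ is upper semicontinuous.

**Definition 3.1** *A locally Lipschitz function $f$ satisfies (s-PS)$^0$ if $\{u_n\}$ has a convergent subsequence whenever $\xi_n\in\partial f(u_n)$, $\xi_n\to\ell$ in $X^*$, and $\{(f-\ell)(u_n)\}$ is bounded.*

This is Chang's condition [5] for all the functions $f-\ell$. Since $f^0(u;v)\ge-|\nabla f|(u)\|v\|$, the set $\partial f(u)$ contains an element of norm at most $|\nabla f|(u)$. Hence (s-PS)$^0$ implies (s-PS). For $C^1$ functions the two conditions coincide.

Call a continuous seminorm *finite* if its kernel has finite codimension. Let $Q$ be the closure of the set of finite seminorms with respect to the norm $\|q\|=\sup_{\|y\|\le1}|q(y)|$. It is a complete convex cone of seminorms, with the following properties.

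* **(Q1)** For $q\in Q$, the set $B_q=\{\ell\in X^*:|\ell|\le q\}$ is norm compact. Indeed, if $p$ is finite and $\|q-p\|\le\varepsilon$, then by the Hahn–Banach theorem $B_q$ lies within distance $\varepsilon$ of the bounded finite-dimensional set $B_p$.
* **(Q2)** If $q\in Q$ and $y_n\rightharpoonup0$, then $q(y_n)\to0$. This is clear for finite seminorms, and follows for $q$ by approximation.
* **(Q3)** If $C\subset X$ is compact and $\|y\|>d$ on $C$, then there is a finite seminorm $p$ with $\|p\|\le1$ and $p>d$ on $C$. One takes $p=\max_i|\ell_i|$ for finitely many norming functionals.

**Definition 3.2** *A penalty is a function $K=\min\{q,M\}$ with $q\in Q$ and $M>0$.*

**Lemma 3.1** *Let $f$ satisfy (s-PS)$^0$, let $K$ be a penalty and let $\{x_n\}$ be bounded. Suppose that*
$$\xi_n\in\partial f(u_n),\qquad k_n\in\pm\partial K(u_n-x_n),\qquad \xi_n+k_n\to\ell,$$
*and that $\{(f-\ell)(u_n)\}$ is bounded. Then $\{u_n\}$ has a convergent subsequence. In particular $f+K$ and $f-K$ satisfy (s-PS)$^0$.*

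**Proof.** Since $|K(y)-K(y')|\le q(y-y')$, we have $k_n\in B_q$. By (Q1) we may suppose that $k_n\to k\in B_q$, and that either all the $k_n$ vanish or none does.

In the first case $k=0$. In the second case $q(u_n-x_n)\le M$, because $K$ is constant on $\{q>M\}$; thus $|k(u_n-x_n)|\le M$. In both cases $\{k(u_n)\}$ is bounded. So $\xi_n\to\ell-k$ and $\{(f-\ell+k)(u_n)\}$ is bounded, and Definition 3.1 applies. $\square$

**Definition 3.3** *We call $x$ an escape point of $f$ if there are $a,b>0$ with the following property. For every penalty $K$ there is a path starting at $x$ along which*
$$u\mapsto f(u)-f(x)+K(u-x)$$
*is smaller than $b$, and at whose endpoint it is smaller than $-a$.*

The next lemma is the central step. It says that one escape point, with any constants, lets every compact set escape, with prescribed constants.

**Lemma 3.2** *Let $f$ satisfy (s-PS)$^0$ and have an escape point. Let $S\subset X$ be nonempty and compact, let $a_0,b_0>0$, and let $K_0=\min\{q_0,M_0\}$ be a penalty. Then there is a continuous $h:S\times[0,1]\to X$ with $h(s,0)=s$ such that*
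$$f(h(s,\tau))-f(s)+K_0(h(s,\tau)-s)$$
*is smaller than $b_0$ for all $(s,\tau)$, and smaller than $-a_0$ for $\tau=1$.*

**Proof.** Let $x$ be an escape point with constants $a_1,b_1$. We move $S$ to $x$ along segments. We show that an obstruction to escaping can be carried along, if the penalty is increased in suitable directions.

*Step 1. Notation.* For $t\in[0,1]$ and $s\in S$ put
$$x_t(s)=(1-t)s+tx,\qquad a_t=(1-t)a_0+ta_1,\qquad b_t=(1-t)b_0+tb_1 .$$
Let $\kappa=\min\{a_0,a_1,b_0,b_1\}$ and $V=1+\max_{s\in S}\|s-x\|$. By compactness there are $L,\rho>0$ such that $f$ is $L$-Lipschitz on every open ball $B(x_t(s),\rho)$. Decreasing $\rho$, we arrange that
$$2L\rho<\kappa. \tag{3.1}$$
Observe that $t\mapsto f(x_t(s))$ is $LV$-Lipschitz. Put
$$m_0=\max\{L,\ \|q_0\|,\ M_0/\rho,\ |a_1-a_0|,\ |b_1-b_0|\},\qquad m_t=m_0e^{9Vt/\rho}.$$

A *state* is a pair $(t,q)\in[0,1]\times Q$ with $\|q\|\le m_t$. To it we attach the function
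$$G_{t,q}(s,u)=f(u)-f(x_t(s))+\min\{q(u-x_t(s)),\ \rho m_t\}.$$
For $t'\in[0,1]$ we have
$$G_{t,q}(s,x_{t'}(s))\le2m_tV|t'-t|. \tag{3.2}$$
The state is *free* if there is a continuous $h:S\times[0,1]\to X$ such that, for all $s$ and $\tau$,
$$h(s,0)=x_t(s),\qquad G_{t,q}(s,h(s,\tau))<b_t,\qquad G_{t,q}(s,h(s,1))<-a_t. \tag{3.3}$$
Otherwise it is *blocked*. Every state with $t=1$ is free, because $x$ is an escape point. Since $\rho m_0\ge M_0$, it suffices to prove that $(0,q_0)$ is free.

*Step 2. The set of blocked states is closed.* Let the states $(t_n,q_n)$ converge to a free state $(t,q)$, and let $h$ satisfy (3.3). We have $G_{t_n,q_n}\to G_{t,q}$ uniformly on compact sets. So for large $n$ the two strict inequalities of (3.3) hold for $(t_n,q_n)$ with the same $h$. Precede $h(s,\cdot)$ by the segment from $x_{t_n}(s)$ to $x_t(s)$. By (3.2), the resulting paths show that $(t_n,q_n)$ is free for large $n$.

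*Step 3. Critical points at the two levels.* Fix a state $(t,q)$ with $t<1$. Write $G=G_{t,q}$, $K=\min\{q,\rho m_t\}$ and $y=u-x_t(s)$. Put
$$\sigma(s,u;v)=f^0(u;v)+K^0(y;v),\qquad \mu(s,u)=\min\{\|\xi\|:\xi\in\partial f(u)+\partial K(y)\}.$$
By separation, $\mu(s,u)=\sup_{\|v\|\le1}(-\sigma(s,u;v))$. Thus $\mu$ is lower semicontinuous. Together with Lemma 3.1, this gives:

$(*)$ every sequence in $S\times X$ on which $G$ is bounded and $\mu\to0$ has a subsequence converging to a zero of $\mu$.

Suppose that $\mu(s,u)=0$ and $\|y\|<\rho$. Then $q(y)<\rho m_t$, so $K=q$ near $y$. Hence there is $k\in\partial q(y)$ with $-k\in\partial f(u)$, and in particular $\|k\|\le L$. As $q$ is a seminorm,
$$K(y)=q(y)=k(y)\le L\rho .$$
This bound does not depend on $q$. It gives $|G(s,u)|\le2L\rho<\kappa$.

Consequently $\|y\|\ge\rho$ on the set
$$C=\{(s,u):\mu(s,u)=0,\ G(s,u)\in\{-a_t,b_t\}\},$$
which is compact by $(*)$. By (Q3) there is a finite seminorm $p$ with $\|p\|\le1$ and $p(y)>2\rho/3$ on $C$. By $(*)$ again, there is $\nu>0$ such that $\mu>\nu$ on the closed set
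$$Z=\{(s,u):p(y)\le2\rho/3,\ \operatorname{dist}(G(s,u),\{-a_t,b_t\})\le\nu\}.$$

*Step 4. A flow.* For each point of $Z$ there is $v$ with $\|v\|\le1$ such that $\sigma(\cdot,\cdot\,;v)<-\nu$ on a neighbourhood of that point. On the complement of $Z$ take $v=0$. Glue these vectors by a locally Lipschitz partition of unity on $S\times X$. Since $\sigma$ is sublinear in $v$, we get a locally Lipschitz field $w:S\times X\to X$ with
$$\|w\|\le1,\qquad \sigma(s,u;w(s,u))\le0\ \text{ everywhere},\qquad \sigma(s,u;w(s,u))\le-\nu\ \text{ on }Z.$$

Let $\eta_r(s,u)$ be the flow of $\dot u=w(s,u)$. It exists for all $r\ge0$ and is jointly continuous. The function $r\mapsto G(s,\eta_r(s,u))$ is locally Lipschitz, and its derivative is almost everywhere at most $\sigma(s,\eta_r;w(s,\eta_r))$. So it is nonincreasing, and it decreases at rate at least $\nu$ while $(s,\eta_r)\in Z$. Put $\eta=\eta_{\rho/6}$.

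*Step 5. Continuation of a blocked state.* Choose $\delta>0$ with
$$t+\delta\le1,\qquad V\delta\le\rho/6,\qquad 3m_tV\delta<\min\{\nu,\ \nu\rho/6,\ \kappa\}. \tag{3.4}$$
Put
$$t'=t+\delta,\qquad \Delta=m_{t'}-m_t,\qquad q'=q+\Delta p .$$
Then $(t',q')$ is a state, and $\Delta\ge9m_tV\delta/\rho$. We claim that if $(t',q')$ is free, then so is $(t,q)$.

Write $G'=G_{t',q'}$, and let $(\lambda,\lambda')$ be either $(b_t,b_{t'})$ or $(-a_t,-a_{t'})$. We have
$$\min\{q',\rho m_{t'}\}\ge K+\Delta\min\{p,\rho\}.$$
Replacing $x_t(s)$ by $x_{t'}(s)$ changes each of $f(x_t(s))$ and $K(u-x_t(s))$ by at most $m_tV\delta$. Also $|\lambda-\lambda'|\le m_tV\delta$. Therefore, on all of $S\times X$,
$$G(s,u)-\lambda\le G'(s,u)-\lambda'+3m_tV\delta-\Delta\min\{p(u-x_{t'}(s)),\rho\}. \tag{3.5}$$
We deduce that
$$G'(s,u)<\lambda'\quad\Longrightarrow\quad G(s,\eta(s,u))<\lambda. \tag{3.6}$$

Indeed, let $G'(s,u)<\lambda'$. If $p(u-x_t(s))\ge\rho/2$, then $p(u-x_{t'}(s))\ge\rho/3$. Since $\Delta\rho/3\ge3m_tV\delta$, relation (3.5) gives $G(s,u)<\lambda$, and the flow preserves this inequality.

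If $p(u-x_t(s))<\rho/2$, then $p(\eta_r(s,u)-x_t(s))\le2\rho/3$ for $0\le r\le\rho/6$. Moreover (3.5) gives $G(s,u)<\lambda+3m_tV\delta$. Suppose that $G(s,\eta(s,u))\ge\lambda$. Then this whole piece of trajectory lies in $Z$, so $G$ drops along it by at least $\nu\rho/6>3m_tV\delta$. This is impossible, and (3.6) is proved.

Now let $h'$ satisfy (3.3) for $(t',q')$. For each $s$, run successively through

1. the segment from $x_t(s)$ to $x_{t'}(s)$;
2. the trajectory $\eta_r(s,x_{t'}(s))$, $0\le r\le\rho/6$;
3. the path $\tau\mapsto\eta(s,h'(s,\tau))$.

On the first two pieces $G<\kappa\le b_t$, by (3.2) and (3.4). By (3.6), $G<b_t$ on the third piece and $G<-a_t$ at its end. These paths depend continuously on $s$, so the claim holds.

*Step 6. Conclusion.* Order the blocked states by
$$(t,q)\preceq(t',q')\iff t\le t'\ \text{ and }\ \|q'-q\|\le m_{t'}-m_t .$$
In a nonempty chain, choose states $(t_n,q_n)$ with $t_n$ tending to the supremum of the first coordinates. Then $\{q_n\}$ is a Cauchy sequence. The limit state is blocked by Step 2, and it is an upper bound of the chain.

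If $(0,q_0)$ were blocked, Zorn's lemma would give a maximal blocked state $(t,q)$. By Step 5 we would have $t=1$. But all states with $t=1$ are free. $\square$

We can now prove the main result. The empty set is regarded as not contractible.

**Theorem 3.1** *Let $f:X\to\mathbb R$ be locally Lipschitz and satisfy (s-PS)$^0$. Suppose that $f$ has a local minimum, or that $\{f<c\}$ is not contractible for some $c\in\mathbb R$. Then:*

(i) *$X$ is reflexive;*

(ii) *the restriction of $f$ to any convex set on which it is bounded above is sequentially weakly lower semicontinuous.*

*In particular, if $f$ is bounded above on bounded sets, it is sequentially weakly lower semicontinuous on $X$.*

**Proof.** We first show that $f$ has no escape point. Suppose that it has one, so that Lemma 3.2 applies.

*Every set $\{f<c\}$ is contractible.* It is nonempty, by Lemma 3.2 with $S$ a point and $a_0$ large. Let $\varphi$ be a continuous map of the sphere $\mathbb S^j$, $j\ge0$, into $\{f<c\}$. Extend it to a continuous map $\bar\varphi$ of the closed ball into $X$, with image $S$. Apply Lemma 3.2 with $K_0=0$, with $b_0=c-\max f\circ\varphi$, and with $a_0>0$ such that $\max_Sf-a_0<c$.

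Then $h(\varphi(\cdot),\tau)$ is a homotopy in $\{f<c\}$. Its final map extends to the ball by $h(\bar\varphi(\cdot),1)$, which takes values in $\{f<c\}$. So $\{f<c\}$ is path connected and its homotopy groups vanish. A nonempty open subset of a Banach space with these properties is contractible [16].

*There is no local minimum.* Suppose $f\ge f(x)$ on the closed ball of radius $2r$ about $x$. By Ekeland's principle in this ball and (PS), every sequence with $\|y_n\|=r$ and $f(x+y_n)\to f(x)$ has a convergent subsequence. By (Q3) there is a finite seminorm $p$, with $\|p\|\le1$, which is positive on the compact set $\{y:\|y\|=r,\ f(x+y)=f(x)\}$. It follows that
$$\alpha=\inf_{\|y\|=r}\big(f(x+y)-f(x)+p(y)\big)>0 .$$
Apply Lemma 3.2 with $S=\{x\}$, $K_0=\min\{p,r\}$, $b_0=\alpha$ and $a_0=1$. The resulting path ends at a point where $f<f(x)$. So it crosses the sphere $\|u-x\|=r$, which contradicts the definition of $\alpha$.

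These two conclusions contradict the hypothesis. Hence $f$ has no escape point.

(i) Since $0$ is not an escape point, there is a penalty $K$ with the following property: the function $g=f-f(0)+K$ satisfies $g\ge-1$ on the component $W$ of $\{g<1\}$ containing $0$. Define $\tilde g=g$ on $W$ and $\tilde g=1$ elsewhere. Since $g=1$ on $\partial W$, the function $\tilde g$ is continuous, and it is bounded below.

By Lemma 3.1, $g$ satisfies (s-PS). It coincides with $\tilde g$ on the open set $W=\{\tilde g<1\}$. So Lemma 2.1 applies to $\tilde g$ with $b=1$. The neighbourhood $\{\tilde g\le1/2\}$ of $0$ is therefore weakly compact, and $X$ is reflexive.

(ii) Suppose the contrary. Then there are $x\in X$, $y_n\rightharpoonup0$ and $a,b>0$ such that
$$f(x+y_n)\le f(x)-2a,\qquad f(x+\tau y_n)\le f(x)+b/2\quad(0\le\tau\le1).$$
For every penalty $K=\min\{q,M\}$ we have $K(\tau y_n)\le q(y_n)\to0$, by (Q2). For large $n$, the segment from $x$ to $x+y_n$ is thus a path as in Definition 3.3. So $x$ is an escape point, a contradiction. $\square$

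**Corollary 3.1** *Let $\dim X=\infty$. Let $f\in C^1(X)$ be bounded on bounded sets and satisfy (s-PS). Then exactly one of the following cases occurs:*

(a) *$X$ is reflexive and $f$ is sequentially weakly lower semicontinuous;*

(b) *$X$ is reflexive and $-f$ is sequentially weakly lower semicontinuous;*

(c) *neither* (a) *nor* (b) *holds, no function $f-\ell$ has a local extremum, and all the sets $\{f-\ell<c\}$ and $\{f-\ell>c\}$ are contractible.*

*In cases* (a) *and* (b)*, $u_n\rightharpoonup u$ and $f(u_n)\to f(u)$ imply $u_n\to u$. In no case does $f$ have both a local minimum and a local maximum.*

**Proof.** Theorem 3.1, applied to $\pm(f-\ell)$, shows that one of the cases occurs. The convergence statement is Proposition 2.1. It shows that (a) and (b) exclude each other, because an infinite-dimensional reflexive space contains a weakly null sequence of unit vectors. Finally, a local minimum forces (a) and a local maximum forces (b). $\square$

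For the quadratic form of an invertible self-adjoint operator, these are the essentially positive, essentially negative and strongly indefinite cases. They correspond to the three components of the space of self-adjoint Fredholm operators [1]. The corollary obtains the same division without second derivatives.

The stable condition also leads to a characterization of the hypotheses of the direct method.

**Theorem 3.2** *Let $X$ be reflexive and let $f:X\to(-\infty,+\infty]$ be proper. Then $f$ is coercive and weakly lower semicontinuous if and only if it is the pointwise supremum of a nonempty family of Lipschitz functions which are bounded below and satisfy (s-PS)$^0$.*

**Proof.** By Theorem 2.1, the sublevel sets of such a supremum are intersections of weakly compact sets. This proves one implication.

Conversely, let $f$ be coercive and weakly lower semicontinuous, so that $m=\inf f$ is finite. Given $x\in X$ and $c<f(x)$, we construct a member $g\le f$ of the family with $g(x)=c$. We may take $x=0$. By Troyanski's theorem [20] we may also suppose that the norm is locally uniformly convex.

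By coerciveness there is a $C^1$ function $\theta$ on $[0,\infty)$ with
$$\theta(0)=0,\qquad\theta'>0,\qquad\theta'(r)\to0\ \text{ and }\ \theta(r)\to\infty\ \text{ as } r\to\infty,$$
which grows so slowly that $\theta(\|u\|)\le f(u)-m+1$ for all $u$.

We check that $\theta(\|\cdot\|)$ satisfies (s-PS)$^0$. Let $u_n,\xi_n,\ell$ be as in Definition 3.1. If $\|u_n\|\to\infty$ along a subsequence, then $\ell=0$, so $\{\theta(\|u_n\|)\}$ is bounded, which is absurd. We may therefore suppose that $u_n\rightharpoonup u$ and $\|u_n\|\to r$, and only the case $r>0$ needs proof. Then $\xi_n=\theta'(\|u_n\|)j_n$, where $\|j_n\|=1$, $j_n(u_n)=\|u_n\|$, and $j_n$ converges in norm to some $j$. Thus $j(u)=r$, so $\|u\|=r$. Local uniform convexity gives $u_n\to u$.

Choose $c'\in(c,f(0))$ and a finite seminorm $p$ such that $f>c'$ on $\{p<1\}$. Choose $\varepsilon\in(0,1)$ with $c+\varepsilon(1-m)\le(1-\varepsilon)c'$, and $\Lambda>\max\{0,c+\varepsilon-m\}$. Put
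$$g(u)=c+\varepsilon\,\theta(\|u\|)-\Lambda\min\{p(u),1\}.$$
Then $g\le f$: on $\{p<1\}$ by the choice of $\varepsilon$, and elsewhere by the choice of $\Lambda$. The function $g$ is Lipschitz and bounded below, $g(0)=c$, and $g$ satisfies (s-PS)$^0$ by Lemma 3.1. $\square$

The following examples show the role of each hypothesis in Theorem 3.1.

**Example 3.1** *The geometric hypothesis is needed.* On $Y\times Y^*$, the derivative of $f(y,y^*)=y^*(y)$ is a linear isomorphism onto its range. So $f$ satisfies (s-PS)$^0$ for every Banach space $Y$, reflexive or not. For $Y=\ell^2$ it is not sequentially weakly lower semicontinuous.

**Example 3.2** *The strong slope cannot replace the Clarke gradient.* On $\ell^2$ let $f(u)=\min\{\|u\|^2,\,2-\|u\|^2\}$. Off the unit sphere $f'(u)=\pm2u$. On it, the directions $\pm u$ show that $|\nabla(f-\ell)|\ge2$ for every $\ell$. So (s-PS) holds. The origin is a local minimum, but $f(2e_n)=-2<f(0)$. This contrasts with [12, Theorem 2.1], where the two notions give equivalent weak Palais–Smale conditions for functionals bounded below.

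**Example 3.3** *The upper bound in* (ii) *is needed.* Define $w_n\in C^1(\mathbb R)$ by $w_n(t)=t^2$ for $t\le1$, $w_n(t)=2n+2-n(t-3)^2$ for $t\ge2$, and $w_n'$ affine on $[1,2]$. On $\ell^2$ put $f(u)=\sum_nw_n(u_n)$. Locally $f$ differs from $\|u\|^2$ in finitely many terms. So it is $C^1$ and has a local minimum at $0$. However, $f(5e_n)=2-2n$.

To verify (s-PS)$^0$, let $\xi^k=f'(u^k)\to\ell$ with $\{(f-\ell)(u^k)\}$ bounded. Each coordinate of $u^k$ is bounded in $k$. There is $N\geq 1$ with $|\xi^k_n|,|\ell_n|<1$ for all $k$ and all $n>N$. For these $n$, either $u^k_n=\xi^k_n/2$ or $u^k_n=3-\xi^k_n/(2n)$. A coordinate of the second kind contributes at least $n$ to $(f-\ell)(u^k)$, while all the other coordinates together contribute a bounded amount. So $u^k_n=\xi_n^k/2$ beyond an index independent of $k$, and $\{u^k\}$ is relatively compact.

## 4 Set-valued case

As in [12], let $F$ be a set-valued mapping from $X$ to $\mathbb R$ with nonempty compact values, which is locally Lipschitz for the Hausdorff distance. For $v\in F(u)$, its contingent derivative is
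$$DF(u,v)(h)=\operatorname*{Limsup}_{t\to0^+}\frac{F(u+th)-v}{t}.$$

**Definition 4.1** *The mapping $F$ satisfies (PS) if $\{u_n\}$ has a convergent subsequence whenever $v_n\in F(u_n)$, $\{v_n\}$ is bounded, $\varepsilon_n\to0$ and*
$$DF(u_n,v_n)(h)+\varepsilon_n\|h\|\subset\mathbb R_+\qquad\text{for all }h\in X.$$
*It satisfies (s-PS) if $F-\ell$ satisfies (PS) for every $\ell\in X^*$.*

With "bounded subsequence" in place of "convergent subsequence", (PS) becomes the weak condition of [12]. For mappings bounded below, that condition is equivalent to the coerciveness of $\min F$, by [12, Theorem 3.1]. The stable condition gives more.

**Theorem 4.1** *Let $F$ be as above, with $\inf F(X)>-\infty$. If $F$ satisfies (s-PS), then $X$ is reflexive and the set $\{u:F(u)\cap(-\infty,c]\ne\emptyset\}$ is weakly compact for every $c\in\mathbb R$. In particular, $F(A)$ has a least element for every nonempty weakly closed set $A\subset X$.*

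**Proof.** The function $f=\min F$ is locally Lipschitz and bounded below. Every element of $F(u+th)$ is at least $f(u+th)$. Hence every element of $DF(u,f(u))(h)$ is at least
$$\liminf_{t\to0^+}\frac{f(u+th)-f(u)}{t}\ \ge\ -|\nabla f|(u)\,\|h\|.$$
Therefore (PS) for $F$ implies (PS) for $f$. The same argument applies to $F-\ell$, whose minimum function is $f-\ell$. So $f$ satisfies (s-PS), and the assertions follow from Theorem 2.1. $\square$

## References

[1] M.F. Atiyah and I.M. Singer, *Index theory for skew-adjoint Fredholm operators*, Publ. Math. IHÉS **37** (1969), 5–26.

[2] J.M. Ball, *Strict convexity, strong ellipticity, and regularity in the calculus of variations*, Math. Proc. Cambridge Philos. Soc. **87** (1980), 501–513.

[3] H. Brézis and F.E. Browder, *A general principle on ordered sets in nonlinear functional analysis*, Adv. Math. **21** (1976), 355–364.

[4] L. Čaklović, S.J. Li and M. Willem, *A note on Palais–Smale condition and coercivity*, Differential Integral Equations **3** (1990), 799–800.

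[5] K.C. Chang, *Variational methods for non-differentiable functionals and their applications to partial differential equations*, J. Math. Anal. Appl. **80** (1981), 102–129.

[6] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] J.-N. Corvellec, *A note on coercivity of lower semicontinuous functions and nonsmooth critical point theory*, Serdica Math. J. **22** (1996), 57–68.

[8] D.G. Costa and E.A. de B. e Silva, *The Palais–Smale condition versus coercivity*, Nonlinear Anal. **16** (1991), 371–381.

[9] R. Deville, G. Godefroy and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal. **111** (1993), 197–212.

[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[11] A. Guerra and R. Tione, *Constancy of the index for gradient mappings*, arXiv:2506.03906.

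[12] A. Kristály and Cs. Varga, *Characterization of coerciveness for single-valued and set-valued mappings versus the Palais–Smale condition*, preprint.

[13] W.B. Moors, *Weak compactness of sublevel sets*, Proc. Amer. Math. Soc. **145** (2017), 3377–3379.

[14] D. Motreanu and V.V. Motreanu, *Coerciveness property for a class of nonsmooth functionals*, Z. Anal. Anwendungen **19** (2000), 1087–1093.

[15] D. Motreanu and P.D. Panagiotopoulos, *Minimax Theorems and Qualitative Properties of the Solutions of Hemivariational Inequalities*, Kluwer, Dordrecht, 1999.

[16] R.S. Palais, *Homotopy theory of infinite dimensional manifolds*, Topology **5** (1966), 1–16.

[17] P. Pérez-Aros, *Weak compactness of sublevel sets in complete locally convex spaces*, arXiv:1801.07378.

[18] J. Saint Raymond, *Weak compactness and variational characterization of the convexity*, Mediterr. J. Math. **10** (2013), 927–940.

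[19] C.-L. Terng, *Proper Fredholm submanifolds of Hilbert space*, J. Differential Geom. **29** (1989), 9–47.

[20] S.L. Troyanski, *On locally uniformly convex and differentiable norms in certain non-separable Banach spaces*, Studia Math. **37** (1971), 173–180.
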